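# A GLOBAL OPTIMALITY CONDITION OF SHARP ORDER FOR RECOVERING KKT SOLUTIONS OF QUADRATICALLY CONSTRAINED QUADRATIC PROGRAMS

Claude

*Autonomous unpublished manuscript*

**Abstract.** Lu, Fang, Jin, Wang, and Xing compute the Lagrangian vector of a global minimizer of a quadratically constrained quadratic program by conic programming. They assume that the active gradients are linearly independent and that the whole Lagrangian, less the optimal value, lies in a given cone of functions nonnegative on the feasible set. We weaken both hypotheses. If the Lagrangian vectors form a bounded set of dimension $d$, a cone condition on $d+1$ constraints at a time suffices for conic programs to determine the vector from at most $2d$ of its components. In particular, a unique Lagrangian vector is computable under a condition on one constraint at a time. If the Hessian of the Lagrangian is also invertible, an $\epsilon$-feasible and $\epsilon$-optimal point is found from $(\kappa/\epsilon)^{O(d)}\,O(m\log(\kappa/\epsilon))$ approximate conic bounds, where $m$ is the number of constraints and $\kappa$ is a given bound on size and conditioning. Lowering the order $d+1$, or dropping boundedness, makes this task NP-hard even for fixed $d$ and polynomial $\kappa$. The exponent $O(d)$ of $\kappa$ is optimal under the exponential time hypothesis.

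**Key words.** quadratically constrained quadratic programming, conic programming, global optimality condition, Lagrangian multipliers, solvable condition

**AMS subject classifications.** 90C20, 90C26, 90C46, 90C60

## 1. Introduction

We consider the quadratically constrained quadratic programming problem

$$
\begin{aligned}
\min\quad & F(x)=\tfrac12x^TQx+c^Tx+c_0\\
\text{s.t.}\quad & G_i(x)=\tfrac12x^TQ_ix+c_i^Tx-b_i\le 0,\qquad i=1,\dots,m,
\end{aligned}\tag{QCQP}
$$

where $x\in\mathbb R^n$ and the symmetric matrices $Q,Q_i$ may be indefinite. Its feasible set is $\mathcal F$ and its Lagrangian is $L(x,\lambda)=F(x)+\sum_i\lambda_iG_i(x)$. As the problem is NP-hard, one looks for conditions under which convex programming produces a global minimizer.

The classical condition asks for a KKT pair at which the Hessian of $L$ is positive semidefinite. Kim and Kojima [14] relate it to exactness of the semidefinite relaxation and extend the comparison to the doubly nonnegative relaxation. Classes with exact relaxations are given by Burer and Ye [7], Wang and Kılınç-Karzan [21], and Kojima, Kim, and Arima [15]. Bhardwaj [3] shows that recognizing exactness is NP-hard already for Max-Cut.

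Stronger relaxations use cones of nonnegative quadratic functions, following Sturm and Zhang [20], or copositive cones, following Burer [6]. Let $C_{n+1}$ be a cone of quadratic functions nonnegative on $\mathcal F$. Lu, Fang, Jin, Wang, and Xing [17, Theorems 4.1, 4.6, and 5.2] study KKT pairs $(x^*,\lambda^*)$ with

$$
L(\cdot,\lambda^*)-F(x^*)\in C_{n+1}. \tag{1.1}
$$

Such an $x^*$ is globally optimal. If the active gradients are linearly independent, they prove that $\lambda^*$ uniquely maximizes $\sum_i\lambda_i$ over the optimal set of a conic relaxation. When the Hessian of $L$ is invertible, a linear system then gives $x^*$. Bomze [4] and Bomze, Jeyakumar, and Li [5] later gave related copositivity criteria for global optimality and for tightness of dual bounds. To our knowledge, the hypotheses under which [17] computes $\lambda^*$ from a general cone have not been weakened.

This paper weakens both of them. For the cone of all quadratic functions nonnegative on $\mathcal F$, condition (1.1) reads

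$$
F(x)-F(x^*)\ \ge\ \sum_{i=1}^m\lambda_i^*|G_i(x)|\qquad(x\in\mathcal F).
$$

We show that *the sum can be replaced by its largest term* whenever the Lagrangian vector is unique. More generally, if the Lagrangian vectors form a bounded set of dimension $d$, the $d+1$ largest terms suffice, at the cost of a search over at most $2d$ components of $\lambda^*$. Theorem 4.4 proves this for every closed convex cone $C_{n+1}$. For an invertible Hessian, Theorem 5.1 turns it into an algorithm that tolerates inexact conic solutions and a small relaxation gap. Theorem 6.1 shows that $d$ terms do not suffice, for any fixed $d$, unless P = NP.

Section 2 sets out the assumptions on the KKT system, and section 3 introduces the new optimality conditions. The main theorem is proved in section 4 and the algorithm is analyzed in section 5. Section 6 contains the lower bounds, and section 7 gives two examples outside the scope of [17].

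## 2. Lagrangian function and multiplier set

We write $e_i$ for the unit vectors, $e$ for the all-ones vector, and $\|\cdot\|$ for the Euclidean or spectral norm. For $J\subseteq\{1,\dots,m\}$, the vector $\lambda_J\in\mathbb R^m$ agrees with $\lambda$ on $J$ and is zero elsewhere. The cones of positive semidefinite and of entrywise nonnegative symmetric matrices are $\mathcal S_{n+1}$ and $\mathcal N_{n+1}$. We assume $\mathcal F\neq\emptyset$ and denote the optimal value by $V(\mathrm{QCQP})$. The Hessian of $L(\cdot,\lambda)$ is $H(\lambda)=Q+\sum_i\lambda_iQ_i$.

For $x^*\in\mathcal F$, let $I(x^*)=\{i: G_i(x^*)=0\}$ and

$$
M(x^*)=\{\mu\in\mathbb R^m_+:\ \nabla_xL(x^*,\mu)=0,\ \ \mu_i=0\text{ for }i\notin I(x^*)\}.
$$

We call $(x^*,\lambda^*)$ a KKT pair if $\lambda^*\in M(x^*)$.

**Condition 1** (bounded multipliers). The set $M(x^*)$ is nonempty and bounded. Its dimension is denoted by $d$.

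At a KKT point this is equivalent to the Mangasarian–Fromovitz constraint qualification [10]. Linear independence of the active gradients implies Condition 1 with $d=0$, but not conversely [16].

Our estimates use an integer $\kappa\ge2$ with the following properties.

- **(K1)** The numbers $m$, $n$, $\|Q\|$, $\|Q_i\|$, $\|\nabla F(x^*)\|$, and $\|\nabla G_i(x^*)\|$ are at most $\kappa$.
- **(K2)** $\|\mu\|_1\le\kappa$ for all $\mu\in M(x^*)$.
- **(K3)** $G_i(x^*)\le-1/\kappa$ for $i\notin I(x^*)$.
- **(K4)** Every matrix whose rows are linearly independent active gradients has least singular value at least $1/\kappa$.

Under Condition 1 these hold for all large $\kappa$, so they impose no further restriction. In sections 5 and 6 we also require the following.

- **(K5)** $H(\lambda^*)$ is invertible and $\|H(\lambda^*)^{-1}\|\le\kappa$.

## 3. Conic relaxation and optimality conditions

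We identify a symmetric matrix $U$ of order $n+1$ with the quadratic function $(1,x^T)\,U\,(1,x^T)^T$. Let $D_{n+1}$ be the cone of quadratic functions nonnegative on $\mathcal F$, and fix a closed convex cone $C_{n+1}\subseteq D_{n+1}$. If $\mathcal F\subseteq\mathbb R^n_+$, one may take $\mathcal S_{n+1}+\mathcal N_{n+1}$. Its members are the sums of an everywhere nonnegative quadratic function and one with nonnegative coefficients.

For $y\in\mathbb R^m_+$, define

$$
\phi(y)=\sup\{\nu:\ L(\cdot,\lambda)-\nu\in C_{n+1},\ \ \lambda\ge y\}, \tag{COR}
$$

with $\sup\emptyset=-\infty$. For $y=0$ this is the relaxation COR1 of [17]. Its optimal vectors form the set

$$
\Omega=\{\lambda\ge0:\ L(\cdot,\lambda)-\phi(0)\in C_{n+1}\}.
$$

**Lemma 3.1.** *The function $\phi$ is nonincreasing, and $\phi(y)\le L(x,y)\le F(x)$ for all $x\in\mathcal F$. If some $\bar x$ has $G_i(\bar x)<0$ for all $i$, then (COR), whenever feasible, has a nonempty compact set of optimal solutions.*

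*Proof.* Increasing $y$ shrinks the feasible set of (COR). For feasible $(\nu,\lambda)$ and $x\in\mathcal F$ we have $\nu\le L(x,\lambda)\le L(x,y)\le F(x)$. At $\bar x$ this gives $\nu\le F(\bar x)-\|\lambda\|_1\min_i|G_i(\bar x)|$. Hence, for every $\nu_0$, the closed set of feasible pairs with $\nu\ge\nu_0$ is bounded. ∎

**Condition 2** (global optimality condition of order $k$). The KKT pair $(x^*,\lambda^*)$ satisfies $\phi(\lambda^*_J)=F(x^*)$ for every $J$ with $|J|\le k$.

**Theorem 3.2.** *Condition (1.1) implies Condition 2 of every order, and Condition 2 of any order $k\ge0$ implies that $x^*$ is a global minimizer. If $C_{n+1}=D_{n+1}$ and $k\le m$, Condition 2 says that, for every $x\in\mathcal F$, the difference $F(x)-F(x^*)$ is at least the sum of the $k$ largest numbers $\lambda_i^*|G_i(x)|$.*

*Proof.* Under (1.1), the pair $(F(x^*),\lambda^*)$ is feasible for (COR) with $y=\lambda_J^*$, and it is optimal by Lemma 3.1. Taking $J=\emptyset$ in Condition 2 gives $F(x^*)=\phi(0)\le V(\mathrm{QCQP})$. If $C_{n+1}=D_{n+1}$, the choice $\lambda=y$ and Lemma 3.1 give $\phi(y)=\inf_{x\in\mathcal F}L(x,y)$, which proves the last claim. ∎

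Order $0$ is just exactness of the relaxation. We next find the order that allows the KKT pair to be computed.

## 4. Lagrangian vectors and conic programming

Throughout this section, $(x^*,\lambda^*)$ is a KKT pair, Condition 1 holds, and $\kappa$ satisfies (K1)–(K4). Gradients are taken at $x^*$. We call $w\in\mathbb R^m_+$ *balanced* if $w^T\mu$ has the same value for all $\mu\in M(x^*)$.

The first two lemmas are a quantitative form of the classical upper estimate for the optimal value of a perturbed program [11].

**Lemma 4.1.** *For each $w\in\mathbb R^m_+$ there is $v\in\mathbb R^n$ such that*

$$
\|v\|\le\kappa\|w\|,\qquad \nabla G_i^Tv\le-w_i\quad(i\in I(x^*)),\qquad \nabla F^Tv=\max_{\mu\in M(x^*)}w^T\mu .
$$

*Moreover, there is a balanced vector $w^0\ge e$ with $\|w^0\|_1\le\kappa^4$.*

*Proof.* The linear program $\max\{w^T\mu:\mu\in M(x^*)\}$ is feasible and bounded. Its dual is

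$$
\min\{\nabla F^Tv:\ \nabla G_i^Tv\le-w_i,\ i\in I(x^*)\}.
$$

The dual optimal set contains a minimal face of the dual polyhedron. Such a face has the form $\{v:\nabla G_i^Tv=-w_i,\ i\in B\}$, where the gradients indexed by $B$ are linearly independent [19, Theorem 8.4]. By (K4), its point of least norm satisfies $\|v\|\le\kappa\|w\|$.

Now take the vector $v$ belonging to $w=e$. Put $w_i^0=-\nabla G_i^Tv$ for $i\in I(x^*)$ and $w_i^0=1$ otherwise. Then $w^0\ge e$ and $\|w^0\|_1\le\kappa^2m^{3/2}\le\kappa^4$. Stationarity gives $(w^0)^T\mu=\nabla F^Tv$ for all $\mu\in M(x^*)$. ∎

**Lemma 4.2.** *Let $w$ be balanced with $\|w\|_1\le\kappa^5$, and let $0<\theta\le\kappa^{-15}$. There is a point $x$ with $G_i(x)\le-\theta w_i$ for all $i$. Furthermore,*

$$
\phi(y)\le F(x^*)-\theta\,w^T(y-\lambda^*)+\kappa^{17}\theta^2\qquad\text{for all }y\ge0. \tag{4.1}
$$

*Proof.* Put $\eta=\kappa^{15}\theta\le1$. Apply Lemma 4.1 to $w+\eta e$ and set $x=x^*+\theta v$. Then $\|v\|\le\kappa^7$. In the Taylor expansions of $F(x)$ and $G_i(x)$ at $x^*$, each quadratic term is therefore at most $\kappa^{15}\theta^2=\eta\theta$.

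For $i\in I(x^*)$ we obtain $G_i(x)\le-\theta(w_i+\eta)+\eta\theta=-\theta w_i$. For the other indices,

$$
G_i(x)+\theta w_i\le-\kappa^{-1}+\kappa^8\theta+\kappa^{15}\theta^2+\kappa^5\theta\le-\kappa^{-1}+3\kappa^{-7}\le0.
$$

Since $w$ is balanced, (K2) gives $\nabla F^Tv\le w^T\lambda^*+\eta\kappa$. Thus

$$
F(x)\le F(x^*)+\theta w^T\lambda^*+(\kappa+1)\eta\theta\le F(x^*)+\theta w^T\lambda^*+\kappa^{17}\theta^2.
$$

As $x\in\mathcal F$, Lemma 3.1 gives $\phi(y)\le L(x,y)\le F(x)-\theta w^Ty$, and (4.1) follows. ∎

We need a balanced vector of small support through each index. The next lemma draws all the additional indices from a single small set. It is a quantitative variant of Steinitz's theorem on positive spanning sets (compare [2]), proved by a standard maximal volume argument.

**Lemma 4.3.** *There is a set $T$ with $|T|\le2d$ that has the following property. For each $i$ there are a set $J_i\subseteq T$ with $|J_i|\le d$ and a vector $t^i\ge0$ supported in $J_i$, such that $e_i+t^i$ is balanced and $\|e_i+t^i\|_1\le\kappa^5$.*

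*Proof.* If $d=0$, take $T=\emptyset$ and $t^i=0$. Otherwise let $a_j$ be the orthogonal projection of $e_j$ onto the $d$-dimensional subspace parallel to $M(x^*)$. The $a_j$ span this subspace, and $w\ge0$ is balanced exactly when $\sum_jw_ja_j=0$.

We use the following reduction twice. A nonnegative combination of some of the $a_j$ can be rewritten with at most $d$ of those same vectors, without increasing the sum of the coefficients. To see this, minimize that sum by linear programming and take a basic optimal solution.

Choose $T_1$ with $|T_1|=d$ so that the vectors $a_j$, $j\in T_1$, span a parallelepiped of maximal volume. By Cramer's rule, $a_i=\sum_{j\in T_1}\xi_{ij}a_j$ with $|\xi_{ij}|\le1$. Since $w^0\ge e$ is balanced, the vector

$$
-\sum_{j\in T_1}a_j=\sum_{j=1}^m w_j^0a_j-\sum_{j\in T_1}a_j
$$

is a nonnegative combination with coefficient sum at most $\kappa^4-d$. Reduce it to $\sum_{j\in T_2}t_j^0a_j$ with $|T_2|\le d$, and put $T=T_1\cup T_2$. For every $i$,

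$$
-a_i=\sum_{j\in T_1}(1-\xi_{ij})a_j+\sum_{j\in T_2}t^0_ja_j .
$$

These coefficients are nonnegative, and their sum is at most $\kappa^4+d\le\kappa^5-1$. A second reduction gives $t^i$ and $J_i$. ∎

We can now prove the main result.

**Theorem 4.4.** *Let the KKT pair $(x^*,\lambda^*)$ satisfy Condition 1 and Condition 2 of order $d+1$. Then $x^*$ is a global minimizer, and there is a set $T$ of at most $2d$ indices such that, for $i=1,\dots,m$,*

$$
\lambda_i^*=\min_{J\subseteq T,\ |J|\le d}\ \max\{\lambda_i:\ \lambda\in\Omega,\ \lambda\ge\lambda^*_J\}. \tag{4.2}
$$

*If the stronger condition (1.1) holds, then $\lambda^*$ is also the unique maximizer of $e^T\lambda$ over $\{\lambda\in\Omega:\lambda\ge\lambda_T^*\}$.*

*Proof.* Global optimality follows from Theorem 3.2. Lemma 4.2 with $w=w^0$ gives a strictly feasible point, so Lemma 3.1 shows that $\Omega$ is nonempty and compact.

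Take $T$, $J_i$, and $t^i$ from Lemma 4.3. Every $\lambda\in\Omega$ has $\phi(\lambda)=\phi(0)=F(x^*)$. Apply (4.1) with $y=\lambda$ and $w=e_i+t^i$, divide by $\theta$, and let $\theta\to0$. This gives

$$
\lambda_i-\lambda_i^*\le-\sum_{j\in J_i}t_j^i(\lambda_j-\lambda_j^*)\qquad(\lambda\in\Omega). \tag{4.3}
$$

Hence the inner maximum in (4.2) is at most $\lambda_i^*$ when $J=J_i$.

Conversely, let $|J|\le d$ and $J'=J\cup\{i\}$. Condition 2 gives $\phi(\lambda^*_{J'})=\phi(0)$, and this value is attained by Lemma 3.1. Thus some $\lambda\in\Omega$ satisfies $\lambda\ge\lambda^*_{J'}$. Every inner maximum is therefore at least $\lambda_i^*$, which proves (4.2).

Finally, (4.3) shows that every $\lambda\in\Omega$ with $\lambda\ge\lambda_T^*$ satisfies $\lambda\le\lambda^*$. Under (1.1) we have $\lambda^*\in\Omega$, and the last assertion follows. ∎

For $d=0$ the set $T$ is empty, and no component of $\lambda^*$ has to be known beforehand.

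**Corollary 4.5.** *Suppose $M(x^*)=\{\lambda^*\}$ and $\phi(0)=F(x^*)$. Then*

$$
\lambda_i^*=\max\{\lambda_i:\ L(\cdot,\lambda)-\phi(0)\in C_{n+1},\ \lambda\ge0\}\qquad(i=1,\dots,m)
$$

*if and only if Condition 2 of order $1$ holds. In that case $m+1$ linear conic programs determine $\lambda^*$. If $H(\lambda^*)$ is also invertible, then $x^*=-H(\lambda^*)^{-1}(c+\sum_i\lambda_i^*c_i)$.*

*Proof.* Sufficiency is (4.2). Conversely, a maximizer of the $i$th program shows that $\phi(\lambda_i^*e_i)=\phi(0)$. The formula for $x^*$ is the equation $\nabla_xL(x^*,\lambda^*)=0$. ∎

*Remark 1.* Theorems 4.6 and 5.2 of [17] are the last assertion of Theorem 4.4 in the case of linearly independent active gradients. In that case, (4.3) is the inequality $\lambda\le\lambda^*$ of [17, Lemma 4.5], which was our starting point. The method of [17] needs $\lambda^*$ to belong to $\Omega$, whereas (4.2) also recovers vectors outside $\Omega$.

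## 5. Proposed algorithm

We call $x$ an *$\epsilon$-solution* if $G_i(x)\le\epsilon$ for all $i$ and $F(x)\le V(\mathrm{QCQP})+\epsilon$. The algorithm receives $d$, $\kappa$, and $\epsilon$, where $1/\epsilon$ is a positive integer. Put

$$
h=\epsilon\kappa^{-25},\qquad\delta=h^2,\qquad\Gamma=\{0,h,2h,\dots,\kappa\}.
$$

The cone is accessed only through *evaluations* $\tilde\phi(y)$ of (COR) with error at most $\delta$, with the value $-\infty$ when (COR) is infeasible. We have not optimized the exponents.

**Algorithm 1.**

*Step 1:* Compute $\tilde\nu=\tilde\phi(0)$, and stop if it is $-\infty$. Call a vector $y'$ *accepted* if $\tilde\phi(y')\ge\tilde\nu-3\delta$.

*Step 2:* For every $T$ with $|T|\le2d$ and every $y\in\Gamma^m$ vanishing outside $T$, perform Steps 3–5.

*Step 3:* For each $i\notin T$ and each $J\subseteq T$ with $|J|\le d$, start from $[a,b]=[0,\kappa+h]$. While $b-a>h$, take a point $\beta\in\Gamma$ nearest to $(a+b)/2$. Set $a=\beta$ if $y_J+\beta e_i$ is accepted, and $b=\beta$ otherwise. Let $\beta_{iJ}$ be the final value of $a$.

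*Step 4:* Set $\hat\lambda_i=y_i$ for $i\in T$ and $\hat\lambda_i=\min_J\beta_{iJ}$ for $i\notin T$.

*Step 5:* If $H(\hat\lambda)$ is invertible, compute $\hat x=-H(\hat\lambda)^{-1}(c+\sum_i\hat\lambda_ic_i)$. Return $\hat x$ if $G_i(\hat x)\le\epsilon$ for all $i$ and $F(\hat x)\le\tilde\nu-\delta+\epsilon$.

*Step 6:* If no point was returned, report the lower bound $\tilde\nu-\delta$.

**Theorem 5.1.** *Any point returned by Algorithm 1 is an $\epsilon$-solution. Suppose that a KKT pair $(x^*,\lambda^*)$ satisfies Condition 1 with dimension $d$, the bounds (K1)–(K5), and*

$$
\phi(\lambda_J^*)\ge F(x^*)-\delta\qquad\text{whenever }|J|\le d+1. \tag{5.1}
$$

*Then a point is returned after at most $(\kappa/\epsilon)^{O(d)}\,O(m\log(\kappa/\epsilon))$ evaluations. If $d=0$, it lies within distance $\epsilon$ of $x^*$.*

*Proof.* The first claim holds because $\tilde\nu-\delta\le\phi(0)\le V(\mathrm{QCQP})$.

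Write $F^*=F(x^*)$. By (5.1) and Lemma 3.1, $F^*-2\delta\le\tilde\nu\le F^*+\delta$. Consequently, every $y'$ with $0\le y'\le\lambda_J^*$ for some $|J|\le d+1$ is accepted, and every accepted $y'$ has $\phi(y')\ge F^*-6\delta$.

Consider the iteration in which $T$ is the set of Lemma 4.3 and $y$ is $\lambda_T^*$ rounded down to the grid. Fix $i\notin T$. Each trial value $\beta\le\lambda_i^*$ is accepted, so the final $b$ exceeds $\lambda_i^*$. Hence $\beta_{iJ}>\lambda_i^*-h$ for all $J$.

For $J=J_i$, put $y'=y_J+\beta_{iJ}e_i$. This vector is accepted or equals $y_J$, and in both cases $\phi(y')\ge F^*-6h^2$. Inequality (4.1) with $w=e_i+t^i$ and $\theta=h$ gives

$$
\beta_{iJ}-\lambda_i^*-\kappa^5h\ \le\ w^T(y'-\lambda^*)\ \le\ (\kappa^{17}+6)h .
$$

Thus $|\hat\lambda_i-\lambda_i^*|\le\kappa^{18}h$ for every $i$, and $\|\hat\lambda-\lambda^*\|_1\le\kappa^{19}h$.

It follows that $\|H(\hat\lambda)-H(\lambda^*)\|\le\kappa^{20}h\le1/(2\kappa)$. So $H(\hat\lambda)$ is invertible, with $\|H(\hat\lambda)^{-1}\|\le2\kappa$. Since

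$$
H(\hat\lambda)(x^*-\hat x)=\nabla_xL(x^*,\hat\lambda)=\sum_i(\hat\lambda_i-\lambda_i^*)\nabla G_i(x^*),
$$

we obtain $\|\hat x-x^*\|\le\kappa^{22}h\le\epsilon$. By (K1), the values of $F$ and of each $G_i$ at these two points differ by at most $\kappa^{24}h\le\epsilon/2$. As $F^*\le\tilde\nu+2\delta$ and $3\delta\le\epsilon/2$, the test in Step 5 succeeds.

There are at most $\big((m+1)(\kappa/h+1)\big)^{2d}$ iterations, and only one when $d=0$. Each uses at most $m\,4^d\lceil\log_2(\kappa/h+1)\rceil$ evaluations. ∎

Condition 2 of order $d+1$ implies (5.1) for every $\epsilon$. For a given $\epsilon$, (5.1) does not even require the relaxation to be exact.

*Remark 2.* Suppose in addition that the data are rational, $\mathcal F\subseteq\mathbb R^n_+$, one constraint is a ball constraint $\|x\|^2\le R$, and $C_{n+1}=\mathcal S_{n+1}+\mathcal N_{n+1}$. Then each evaluation takes polynomial time, for the following reason.

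The dual of (COR) is the doubly nonnegative relaxation with objective $L(\cdot,y)$, in variables $(x,X)$. Its feasible set is bounded because $\operatorname{trace}X\le R$. Lemma 4.2 with $w=w^0$ gives $\bar x$ with $G_i(\bar x)\le-\kappa^{-15}$ for all $i$. Hence $\mathcal F$, and with it $\mathbb R^n_+$, contains a ball about $\bar x$. The relaxation then contains a ball about $(\bar x,\bar x\bar x^T+\xi I)$ for small $\xi>0$. Both radii and $\xi$ can be taken with bit length polynomial in the input length and $\log\kappa$. So there is no duality gap, and the ellipsoid method [12] applies.

In this setting Algorithm 1 is polynomial in the input length and $\log(\kappa/\epsilon)$ when $d=0$. For each fixed $d$, it is polynomial in the input length and $\kappa/\epsilon$.

## 6. Limits of the solvable condition

We work in the setting of Remark 2, with $\epsilon=1/200$. An input consists of an instance and an integer $\kappa$ in binary. It is promised to have a KKT pair satisfying (K1)–(K5) and the properties listed below. The exponential time hypothesis (ETH) [13] states that, for some $\sigma>0$, 3-SAT with $N$ variables cannot be decided in time $O(2^{\sigma N})$.

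**Theorem 6.1.** *Finding an $\epsilon$-solution is NP-hard in each of the following cases.*

*(a) The number $d\ge0$ is fixed, Condition 1 holds with dimension $d$, Condition 2 holds with order $d$, and $\kappa$ is polynomial in the input length.*

*(b) Condition (1.1) holds, $M(x^*)$ is a half-line, and $\kappa$ is polynomial in the input length. Here (K2) is required of $\lambda^*$ only.*

*(c) The number $d\ge1$ is fixed, Condition 1 holds with dimension $d$, and (1.1) holds.*

*Under ETH, no algorithm for case (c) runs in time $\kappa^{\sigma d/9}$ times a polynomial in the input length.*

*Proof.* Take a 3-SAT formula with $N$ variables and no repeated clauses. Introduce real variables $p_j,\bar p_j$ for the two literals of the $j$th variable, and let $x=(p,\bar p,z)$, with $z$ specified below. All our instances contain the constraints

$$
p_j\ge0,\quad\bar p_j\ge0,\quad p_j\bar p_j\le\tfrac1{200},\quad\|x\|^2\le N+1,\quad
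(\text{sum of the literal variables of each clause})\ge\tfrac25 . \tag{6.1}
$$

Suppose a point violates these by at most $1/200$. Then every clause has a literal variable above $1/10$, while $p_j$ and $\bar p_j$ cannot both exceed $1/10$. So the point yields a satisfying assignment. It therefore suffices to verify the promise for satisfiable formulas: one decides satisfiability by running the supposed algorithm for its allotted time and checking the output.

We encode a satisfying assignment by a point $x^*$ at which $z=0$, false literals have value $0$, and true literals have values in $[1/2,1]$. In (6.1), only the sign constraints of the false literals are active, and all other slacks are at least $1/200$. In each construction below, $F$ and the added constraint functions vanish at $x^*$, as do their derivatives in $p$ and $\bar p$. Hence the multipliers of (6.1) are zero, and $M(x^*)$ is determined by stationarity in $z$.

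(a) Let true literals have value $1$, put $\eta=1/(d+1)$, and take

$$
F=\sum_{j=1}^N\big[(p_j+\bar p_j-1)^2+(1+\eta p_j)z_j\big].
$$

Add the constraints $-z_j\le0$, with multipliers $\lambda_j$, and $d$ copies of $-\sum_jz_j\le0$, with multipliers $\mu_1,\dots,\mu_d$. Stationarity reads $\lambda_j+\sum_l\mu_l=1+\eta p_j^*$, so $M(x^*)$ is a $d$-dimensional simplex. Let $\lambda^*$ be given by $\mu_l=\eta$ and $\lambda_j=\eta(1+p_j^*)$.

Any $d$ of these multipliers subtract at most $(d+1)\eta=1$ from the linear coefficient of each $z_j$. Thus $L(\cdot,\lambda_J^*)\in\mathcal S_{n+1}+\mathcal N_{n+1}$ for $|J|\le d$, which gives Condition 2 of order $d$.

The Hessian consists of copies of one $3\times3$ matrix with determinant $-2\eta^2$. Any basis of the $z$-space chosen from the vectors $-e_j$ and $-e$ has an inverse with entries in $\{0,\pm1\}$. Hence (K1)–(K5) hold with $\kappa=N^{O(1)}$.

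(b) Again let true literals have value $1$. Take $F=\sum_j[(p_j+\bar p_j-1)^2+p_jz_j]$, and add the constraints $(\bar p_j-p_j)z_j\le0$ and $\|z\|^2\le0$. Stationarity forces the multiplier of $(\bar p_j-p_j)z_j\le0$ to equal $p_j^*$, and leaves that of $\|z\|^2\le0$ free. So $M(x^*)$ is a half-line.

At its endpoint $\lambda^*$, the $j$th term of $L$ is $(p_j+\bar p_j-1)^2$ plus the product of $z_j$ with the variable of the false literal. This proves (1.1). The Hessian blocks are those of (a) with $\eta=1$, up to a permutation, and the nonzero active gradients are distinct signed unit vectors. Again $\kappa=N^{O(1)}$ suffices.

(c) Add unused variables so that $N=dr$, and split the variables into $d$ blocks of size $r$. We describe one block, with variables $p_j,\bar p_j$ for $1\le j\le r$ and $z_0,\dots,z_r$. Put $\tau=16^{-r}$ and $u_0=0$, and define the affine functions

$$
u_j=p_j+\tfrac14u_{j-1},\qquad \hat p_j=1-u_j-\tfrac14u_{j-1},\qquad \rho_j=\bar p_j-\hat p_j,\qquad P=\sum_{j=1}^r16^{j-r}p_j .
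$$

Since $p_j\hat p_j=p_j-u_j^2+u_{j-1}^2/16$, summation gives

$$
\sum_{j=1}^r16^{j-r}p_j\hat p_j=P-u_r^2. \tag{6.2}
$$

The block contributes

$$
\sum_{l=0}^rz_l(P+\tau u_l+3)+(r+1)\big(\|\rho\|^2+\|z\|^2\big)
$$

to $F$. It adds the constraints $-z_l\le0$, with multipliers $\lambda_l$, and $-(2u_r+1)\sum_lz_l\le0$, with multiplier $\mu$. All coefficients have $O(r)$ bits.

*The KKT pair.* Let $\psi_j=p_j$ if the $j$th variable is false, and $\psi_j=\hat p_j$ if it is true. Define $x^*$ by $\psi=0$, $\rho=0$, $z=0$, and mark values at $x^*$ with a star. Then $u_j^*$ equals $u_{j-1}^*/4$ or $1-u_{j-1}^*/4$, so $u_j^*\in[0,1]$. The true literal has value $p_j^*+\bar p_j^*=1-u_{j-1}^*/2\in[1/2,1]$, as required.

Put $\gamma=u_r^*$. By (6.2), $P^*=\gamma^2$, so stationarity reads

$$
\lambda_l+(2\gamma+1)\mu=\gamma^2+\tau u_l^*+3\qquad(0\le l\le r).
$$

The nonnegative solutions form a segment of positive length. Thus $M(x^*)$ is a product of $d$ segments. Choose $\mu=\gamma$ and $\lambda_l=3-\gamma-\gamma^2+\tau u_l^*>0$. The contribution of the block to $L(\cdot,\lambda^*)$ is then

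$$
\sum_{l=0}^rz_lA_l+(r+1)\big(\|\rho\|^2+\|z\|^2\big),\qquad A_l=P-2\gamma u_r+\gamma^2+\tau(u_l-u_l^*). \tag{6.3}
$$

*Condition (1.1).* Equating the first-order Taylor polynomials of the two sides of (6.2) at $x^*$ gives

$$
P-2\gamma u_r+\gamma^2=\sum_{j=1}^r16^{j-r}(p_j^*+\bar p_j^*)\,\psi_j,
$$

with coefficients in $[8\tau,1]$. Also $u_j-u_j^*=\pm\big(\psi_j+(u_{j-1}-u_{j-1}^*)/4\big)$. So $u_l-u_l^*$ is a combination of the $\psi_j$ with coefficients in $[-1,1]$. Therefore $A_l=\sum_jB_{lj}\psi_j$ with $0\le B_{lj}\le2$.

Each $\psi_j$ is either $p_j$ or $\bar p_j-\rho_j$. Hence (6.3) is a polynomial with nonnegative coefficients plus a quadratic function bounded below by

$$
(r+1)\big(\|\rho\|^2+\|z\|^2\big)-2\|z\|_1\|\rho\|_1\ge0.
$$

This proves (1.1).

*The size of $\kappa$.* Conditions (K1)–(K4) hold with a polynomial bound, as in (a), because $1\le2\gamma+1\le3$. Write $(A_0,\dots,A_r)^T=W(u-u^*)$, where $u=(u_1,\dots,u_r)^T$ and $\|W\|=O(r)$. From $A_l-A_0=\tau(u_l-u_l^*)$ we get $\|Wv\|\ge\tau\|v\|/(2\sqrt r)$ for all $v$.

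The change of variables $(p,\bar p,z)\mapsto(u,\rho,z)$ and its inverse have linear parts of bounded norm. In the new variables, the Hessian of (6.3) consists of the blocks

$$
2(r+1)I\qquad\text{and}\qquad\begin{bmatrix}0&W^T\\W&2(r+1)I\end{bmatrix}.
$$

The second block has Schur complement $-W^TW/(2r+2)$. Block inversion gives $\|H(\lambda^*)^{-1}\|\le\tau^{-2}r^{O(1)}$, so we may take $\kappa=2^{8r}N^{O(1)}$. This proves NP-hardness.

Finally, for fixed $d$ we have $\kappa^{\sigma d/9}=2^{8\sigma N/9}N^{O(1)}$. An algorithm with the stated running time would therefore contradict ETH. ∎

*Remark 3.* The inequalities $p_j,\hat p_j\ge0$ define a Klee–Minty cube. Part (c) builds on the known fact that a one-parameter linear objective can select exponentially many vertices. This goes back to Murty [18], and was shown for this cube by Gärtner, Helbling, Ota, and Takahashi [9]. We claim no novelty for the device in (6.2), as related projections onto a parabola appear in [1, 8]. Our use of it is to make the parameter a Lagrangian multiplier.

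*Remark 4.* The invertibility of $H(\lambda^*)$, also assumed in [17] for computing $x^*$, cannot simply be omitted. For $F\equiv0$ and the constraints (6.1), the pair $(x^*,0)$ satisfies (1.1) and has linearly independent active gradients, yet finding an $\epsilon$-solution is NP-hard.

## 7. Examples

The first example uses the same form of box constraints and the same cone as [17].

**Example 1.** Take $C_6=\mathcal S_6+\mathcal N_6$ and consider

$$
\min\ (1-x_3)^2+4x_3(x_1+x_2)+x_4x_5\qquad\text{s.t.}\quad x_i^2-x_i\le0,\quad i=1,\dots,5 .
$$

The point $x^*=(0,0,1,0,0)^T$ has $F(x^*)=0$ and the unique Lagrangian vector $\lambda^*=(4,4,0,0,0)^T$. We have $F\in C_6$ and

$$
L(x,4e_1)=(2x_1+x_3-1)^2+4x_2x_3+x_4x_5\in C_6,
$$

and similarly for $4e_2$. So Condition 2 of order $1$ holds. The matrix $H(\lambda^*)$ has the invertible diagonal blocks

$$
\begin{bmatrix}8&0&4\\0&8&4\\4&4&2\end{bmatrix}\qquad\text{and}\qquad\begin{bmatrix}0&1\\1&0\end{bmatrix}.
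$$

Corollary 4.5 therefore gives $\lambda^*$ and $x^*$ exactly.

On the other hand, every global minimizer has $x_1=x_2=0$ and $x_3=1$, which forces $\lambda_1=\lambda_2=4$. Its Lagrangian then equals $-1$ at the feasible point $(\frac12,\frac12,0,0,0)^T$. Thus no KKT pair satisfies (1.1), even for the largest cone $D_6$.

Reading $x$ from the primal relaxation can also fail. The average of the lifts of the minimizers $(0,0,1,1,0)^T$ and $(0,0,1,0,1)^T$ is optimal for that relaxation, but its $x$-part has objective value $1/4$.

**Example 2.** For $n\ge2$ and $\alpha>0$, consider

$$
\min\ \sum_ix_i-\alpha\sum_{i<j}x_ix_j\qquad\text{s.t.}\quad -x_i\le0,\quad x_i-1\le0,\quad i=1,\dots,n.
$$

Let $C_{n+1}$ be the polyhedral cone generated by the functions $x_i$ and $x_i(1-x_j)$. At $x^*=0$ each lower bound has multiplier $1$, and the Hessian $\alpha(I-ee^T)$ is invertible. Since $L(x,\lambda^*)=-\alpha\sum_{i<j}x_ix_j$, condition (1.1) fails at the origin for every $\alpha>0$ and every cone. However,

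$$
F-x_1=\alpha\sum_{j>1}x_j(1-x_1)+\frac\alpha2\sum_{\substack{i,j>1\\ i\ne j}}x_i(1-x_j)+\Big(1-\frac{\alpha n}2\Big)\sum_{j>1}x_j .
$$

By symmetry, Condition 2 of order $1$ holds for $\alpha\le2/n$. For $\alpha>2/(n-1)$ we have $F(e)<0$, so the origin is no longer optimal. The new condition thus covers at least the fraction $1-1/n$ of the positive values of $\alpha$ for which the origin is optimal, while (1.1) covers none.

## 8. Conclusion

The recovery theorem of [17] needs neither linear independence of the active gradients nor a cone condition on the whole Lagrangian. When the multiplier set is bounded and has dimension $d$, a condition on $d+1$ constraints at a time determines the Lagrangian vector from at most $2d$ of its components.

With an invertible Hessian, this gives the minimizer exactly for $d=0$. For $d\ge1$ it gives an approximate solution from a number of conic bounds that is polynomial in $\kappa/\epsilon$ for fixed $d$. Unless P = NP, the order $d+1$ cannot be lowered, and for $d\ge1$ the dependence on $\kappa$ cannot be made polylogarithmic. Equality constraints written as pairs of inequalities have unbounded multiplier sets and are not covered. Theorem 6.1(b) shows that an extension to unbounded multiplier sets needs some further assumption.
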